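# Tight Bounds on the Excess Belief Change of Transitive Lipschitz Revision Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan and Darwiche proved that Jeffrey's rule accommodates soft evidence on a partition with the least possible worst-case change in conditional log-odds. We determine how far this optimality extends to overlapping events. We consider revision rules on positive distributions that are locally Lipschitz and transitive, meaning that a report leaves no trace once its events are reassessed. For evidence on $k$ events, the best approximation factor of such a rule tends to an explicit number $\kappa_k=k^{(1/2+o(1))k}$ as the number $N$ of worlds grows. Minimizing KL-divergence attains this factor. For evidence on two $n$-valued variables, the limiting factor is exactly $2n-2$. For finite $N$, the best factor is $\Theta(\kappa_k)$ when $N\ge\kappa_k^2$, and $\Theta(\sqrt N)$ when $k\ge(1+\delta)\ln N/\ln\ln N$ for a fixed $\delta>0$. The lower bounds do not require the rule to minimize a divergence or to agree with Jeffrey's rule.

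*Key words:* belief revision, soft evidence, Chan–Darwiche distance, lower bounds

## 1 Introduction

The distance of Chan and Darwiche [4] between two distributions equals the largest change in the log-odds of any conditional event. They showed that when evidence prescribes the probabilities of the cells of a partition, Jeffrey's rule minimizes this distance. Jeffrey's rule is also *transitive*: if a second report reassesses the same events, the outcome is as though the first had never arrived. An agent can therefore correct an erroneous report without remembering its old beliefs.

Evidence often concerns events that overlap, such as the values of several variables. The usual method is then to apply Jeffrey's rule cyclically. This is iterative proportional fitting, and its limit minimizes KL-divergence [5,8,13]. The resulting rule is transitive, but it need not minimize the Chan–Darwiche distance. We ask whether some other rule can keep both properties, at least approximately.

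Our main result is a lower bound for every transitive rule that is locally Lipschitz, with any Lipschitz constants. We associate a number $\kappa$ with the logical relations among the reported events. As the number of worlds grows, every such rule must, on some input, change beliefs $(1-o(1))\kappa$ times as much as necessary. The KL rule never exceeds the factor $\kappa$, so it is asymptotically minimax optimal for every pattern of overlaps. For a partition, $\kappa=1$, which is the theorem of [4]. For two $n$-valued variables, $\kappa=2n-2$. For $k$ unrestricted events, $\kappa=k^{(1/2+o(1))k}$.

We also find how many worlds this phenomenon needs. On $N$ worlds, the Itakura–Saito rule loses a factor of at most $2\sqrt N+1/2$. We prove that this order is unavoidable once the number of events is slightly above $\ln N/\ln\ln N$.

The closest earlier work is of two kinds. The optimality results of [4] have been extended within sensitivity analysis, to simultaneous changes in one conditional probability table [11,12]. Separately, Csiszár [6] characterized transitive rules for general linear constraints as Bregman projections, under regularity and locality axioms. We use his notion of transitivity, but assume no locality and allow only constraints on events. We know of no earlier bound on how well this class of rules can approximate the minimum distance.

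All proofs are collected in Appendix A.

## 2 A measure of excess belief change

Let $\Omega$ be a set of $N\ge2$ worlds. Throughout, distributions on $\Omega$ are strictly positive. For $u\in\mathbb R^\Omega$, write $\operatorname{osc}u=\max_wu_w-\min_wu_w$. The distance of [4], also known as Hilbert's projective metric, is
$$D(P,Q)=\operatorname{osc}(\ln Q-\ln P).$$
For an event $\gamma$, let $u(\gamma)=\sum_{w\in\gamma}u_w$. For a list of events $F=(\gamma_1,\dots,\gamma_k)$, let $u(F)=(u(\gamma_1),\dots,u(\gamma_k))$.

### 2.1 Revision rules

**Definition 2.1** A *report* is a pair $\eta=(F,q)$ such that $Q(F)=q$ for some distribution $Q$. Any such $Q$ *satisfies* $\eta$. A *revision rule* assigns to every distribution $P$ and every report $\eta$ a distribution $P*\eta$ satisfying $\eta$, with $P*\eta=P$ whenever $P$ already satisfies $\eta$.

**Definition 2.2** A revision rule is *admissible* if it has the following two properties.

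- **Transitivity:** if every event of $\eta$ is an event of $\eta'$, then $(P*\eta)*\eta'=P*\eta'$.
- **Lipschitz continuity:** for each $F$, the map $(P,q)\mapsto P*(F,q)$ is locally Lipschitz.

We also call the rule admissible if it has the following two properties instead.

- **Consistency:** if every distribution satisfying $\eta'$ satisfies $\eta$, and $P*\eta$ satisfies $\eta'$, then $P*\eta'=P*\eta$.
- **Differentiability:** for the uniform distribution $U$ and each $F$, the map $q\mapsto U*(F,q)$ is differentiable at $U(F)$.

Transitivity and consistency are adapted from [6], and the former resembles the first two Darwiche–Pearl postulates [7]. The second pair of properties lets us cover nontransitive rules as well. Any rule that selects the unique minimizer of a divergence from the prior is consistent.

### 2.2 The lower bound

We first describe how the reported events may overlap.

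**Definition 2.3** A *format* is a set $\mathcal X\subseteq\{0,1\}^k$, $k\ge1$, whose affine span is $\mathbb R^k$. A list of $k$ events, or a report on it, *has format* $\mathcal X$ if the vector of truth values of the events at each world belongs to $\mathcal X$.

The *excess ratio* $\rho(*,\mathcal X)$ is the least $\rho\ge 1$ such that
$$D(P,P*\eta)\le\rho\,D(P,Q)$$
for all $P$, all reports $\eta$ of format $\mathcal X$, and all $Q$ satisfying $\eta$. It is infinite if no such $\rho$ exists. We write $\rho_N(\mathcal X)$ for its infimum over admissible rules on $N$ worlds.

A rule must be defined, and admissible, on all reports. The format only selects the reports on which it is judged.

**Definition 2.4** A *simplex* of $\mathcal X$ is a list $S=(s_0,\dots,s_k)$ of affinely independent points of $\mathcal X$. Let $\alpha^S(x)$ be the barycentric coordinates of $x$, so that $x=\sum_l\alpha^S_l(x)s_l$ and $\sum_l\alpha^S_l(x)=1$. The *spread* of $\mathcal X$ is
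$$\kappa(\mathcal X)=\max_S\ \max_{x,x'\in\mathcal X}\ \tfrac12\|\alpha^S(x)-\alpha^S(x')\|_1 .$$

Equivalently, the spread is the largest oscillation on $\mathcal X$ of an affine function whose values on some simplex lie in $[0,1]$. Our main result is as follows.

**Theorem 2.1** *There is an absolute constant $C$ with the following property. Let $S$ be a simplex of a format $\mathcal X\subseteq\{0,1\}^k$. Let $x\ne x'$ be points of $\mathcal X$ with barycentric coordinates $\alpha,\alpha'$, and put $K=\frac12\|\alpha-\alpha'\|_1$. If $k$, $\|\alpha\|_1$ and $\|\alpha'\|_1$ are all at most $2\sqrt N$, then every admissible rule on $N$ worlds satisfies*
$$\frac1{\rho(*,\mathcal X)}\le\frac1K+\frac C{\sqrt N}.$$
*In particular, this holds with $K=\kappa(\mathcal X)$ whenever $N\ge\max(k,\kappa(\mathcal X))^2$.*

The distance $D$ is always attained by a conditional query [4, Theorem 2.2]. Theorem 2.1 therefore concerns actual beliefs. For large $N$, the rule moves the log-odds of some query almost $K$ times as far as another distribution satisfying the same report moves those of any query.

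Admissibility cannot simply be omitted. The rule that minimizes $D$, breaking ties by KL-divergence, is consistent and has ratio $1$. The theorem shows that, for large $N$, no way of breaking these ties is both transitive and locally Lipschitz.

## 3 Comparisons with existing rules

Two classical rules provide matching upper bounds. Among the distributions $Q$ satisfying a report, the *KL rule* and the *Itakura–Saito rule* minimize, respectively,
$$\sum_wQ_w\ln\frac{Q_w}{P_w}\qquad\text{and}\qquad\sum_w\Big(\frac{Q_w}{P_w}-\ln\frac{Q_w}{P_w}-1\Big).$$
Both are smooth and transitive (see [6]; we recall the argument in the appendix). Hence all our bounds on $\rho_N$ also hold for the infimum over transitive, locally Lipschitz rules alone.

### 3.1 The KL rule

**Example 3.1** Consider two events and four worlds, in which neither event, only the first, only the second, and both events hold. Let $P=(.33,.33,.33,.01)$. A report raises the probability of each event from $.34$ to $70/169\approx.414$.

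The KL rule returns $(33,66,66,4)/169$, at distance $\ln4\approx1.386$ from $P$. The distribution $(528,1155,1155,35)/2873$ also satisfies the report, at distance $\ln(35/16)\approx.783$.

The spread limits this loss.

**Theorem 3.1** *For every $N$ and every format $\mathcal X$, the KL rule has excess ratio at most $\kappa(\mathcal X)$.*

The proof is a short reduction to a classical fact: a weighted least-squares fit is an average of exact interpolants [2]. The spread is a relative of the condition numbers that arise from this fact in linear programming [9]. Together with Theorem 2.1, we obtain an optimality result.

**Corollary 3.1** *Let $\mathcal X\subseteq\{0,1\}^k$ have spread $\kappa$. If $N\ge\max(k,\kappa)^2$, then*
$$\frac{\kappa}{1+C\kappa/\sqrt N}\le\rho_N(\mathcal X)\le\kappa .$$
*Thus $\rho_N(\mathcal X)\to\kappa$ as $N\to\infty$, and the KL rule attains the limit.*

### 3.2 The Itakura–Saito rule

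When the spread is large compared with $\sqrt N$, the second rule has the better guarantee.

**Theorem 3.2** *Let $*$ be the Itakura–Saito rule, let $Q$ satisfy $\eta$, and put $d=D(P,Q)$. Then*
$$D(P,P*\eta)\le\tfrac d2+2\min\big(\sqrt N\,d,\ d+\ln N\big).$$
*In particular, the excess ratio is at most $2\sqrt N+\frac12$ for every format.*

The inputs that prove Theorem 2.1 consist of priors at or near the uniform distribution and reports that call for very small changes. Theorem 3.2 shows that some restriction to weak evidence is necessary. On reports that force a change of at least $\ln N$, the Itakura–Saito rule is within a factor $9/2$ of optimal.

## 4 Applications to soft evidence

A partition into $k+1$ cells is described by $k$ disjoint events. Its format is itself a simplex and has spread $1$. We now consider two formats with overlaps.

### 4.1 Evidence on two variables

Suppose a report prescribes the marginals of two variables, each with $n\ge2$ values. We describe it by $n-1$ events for each variable.

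**Theorem 4.1** *This format has spread $2n-2$. Hence the best excess ratio of an admissible rule tends to $2n-2$ as $N\to\infty$.*

Here $N$ counts the worlds of the whole model, which may contain other variables.

### 4.2 Evidence on arbitrary events

Write $\kappa_k$ and $\rho_N(k)$ for the spread and the best admissible ratio of the format $\{0,1\}^k$. The growth of $\kappa_k$ follows from the ill-conditioned matrices of Alon and Vũ [1], whose construction builds on work of Håstad [10].

**Theorem 4.2** *We have $\kappa_k=k^{(1/2+o(1))k}$, and $\rho_N(k)\to\kappa_k$ as $N\to\infty$. Moreover, there is an absolute constant $c>0$ such that:*

1. *If $N\ge\kappa_k^2$, then $c\,\kappa_k\le\rho_N(k)\le\kappa_k$.*
2. *If $\delta>0$, $N$ is sufficiently large in terms of $\delta$, and $k\ge(1+\delta)\ln N/\ln\ln N$, then $c\sqrt N\le\rho_N(k)\le2\sqrt N+\frac12$.*

For large $N$, the first case includes every $k\le(1-\delta)\ln N/\ln\ln N$. Thus, outside a narrow window, one of the two rules of Section 3 is optimal up to an absolute constant. For $k=(1+o(1))\ln N/\ln\ln N$, monotonicity in $k$ gives the weaker estimate $\rho_N(k)=N^{1/2-o(1)}$.

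For example, consider a model with $n$ binary variables. Every admissible rule has excess ratio $\Omega(2^{n/2})$ on reports about only $O(n/\log n)$ arbitrary events.

## 5 Conclusion

Among admissible rules, the optimality of Jeffrey's rule extends to overlapping events only up to a factor, which tends to the spread of the format as the number of worlds grows. This factor can be superexponential in the number of events, and the KL rule attains it. We leave open whether the lower bound holds for transitive rules with no regularity assumption.

## References

[1] N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79:133–160, 1997.

[2] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139:165–170, 1990.

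[3] Y. Benyamini and J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*, volume 1. American Mathematical Society, 2000.

[4] H. Chan and A. Darwiche. A distance measure for bounding probabilistic belief change. *International Journal of Approximate Reasoning*, 38:149–174, 2005.

[5] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3:146–158, 1975.

[6] I. Csiszár. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Annals of Statistics*, 19:2032–2066, 1991.

[7] A. Darwiche and J. Pearl. On the logic of iterated belief revision. *Artificial Intelligence*, 89:1–29, 1997.

[8] P. Diaconis and S. L. Zabell. Updating subjective probability. *Journal of the American Statistical Association*, 77:822–830, 1982.

[9] F. Ekbatani, B. Natura and L. A. Végh. Circuit imbalance measures and linear programming. arXiv:2108.03616, 2021.

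[10] J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7:484–492, 1994.

[11] M. Leonelli, C. Görgen and J. Q. Smith. Sensitivity analysis, multilinearity and beyond. arXiv:1512.02266, 2015.

[12] S. Renooij. Co-variation for sensitivity analysis in Bayesian networks: properties, consequences and alternatives. *International Journal of Approximate Reasoning*, 55:1022–1042, 2014.

[13] M. Valtorta, Y.-G. Kim and J. Vomlel. Soft evidential update for probabilistic multiagent systems. *International Journal of Approximate Reasoning*, 29:71–106, 2002.

## A Proofs

Let $V(F)\subseteq\mathbb R^\Omega$ be the span of the constant function $\mathbf 1$ and the indicators $\mathbf 1_\gamma$ of the events of $F$. Its elements are the affine functions of a world's truth vector. Let $H=\{u:u(\Omega)=0\}$. Note that $|u_w|\le\operatorname{osc}u$ for $u\in H$.

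### Proof of Theorem 2.1

Write $\rho=\rho(*,\mathcal X)$. By enlarging $C$, we may assume that $N$ exceeds any absolute constant we need. We may likewise assume that $\rho\le c_0\sqrt N$, for an absolute constant $c_0>0$ chosen in Lemma A.3.

We first differentiate the rule. We then show that a single matrix produces its directions of change, and finally test this matrix on a random report. Differentiation and averaging are standard ways of passing from Lipschitz maps to linear ones [3]. The middle step is in the spirit of the fundamental theorem of projective geometry, but must allow distinct events to have the same direction.

**Lemma A.1** *There are subspaces $T(F)\subseteq H$, one for each list of events, such that:*

- **(T1)** $\dim T(F)=\dim V(F)-1$.
- **(T2)** *If $V(F)\subseteq V(F')$, then $T(F)\subseteq T(F')$.*
- **(T3)** *If $F$ has format $\mathcal X$, $u\in T(F)$, $y\in H$ and $y(F)=u(F)$, then $\operatorname{osc}u\le\rho\operatorname{osc}y$.*

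*Proof.* First, transitivity implies consistency. Take $\eta,\eta'$ as in the consistency property, and let $\eta''$ be their concatenation. Both $P*\eta$ and $P*\eta'$ satisfy $\eta''$, so
$$P*\eta=(P*\eta)*\eta''=P*\eta''=(P*\eta')*\eta''=P*\eta'.$$

The set $\mathcal Q_F$ of attainable vectors $Q(F)$ is open in an affine space of dimension $\dim V(F)-1$. Call $P$ *smooth* if, for every $F$, the map $\sigma_F(q)=P*(F,q)$ is differentiable at $P(F)$. Under the second pair of properties, $U$ is smooth.

Under the first pair, almost every $P$ is smooth. To see this, fix $F$ and a report $\eta_0$ on $F$. Let $L$ be the set of distributions satisfying $\eta_0$. The map $\Psi(Z,q)=Z*(F,q)$ is locally Lipschitz on $L\times\mathcal Q_F$, which has dimension $N-1$. By Rademacher's theorem, it is differentiable outside a null set $E$. The image $\Psi(E)$ is null in the $(N-1)$-dimensional set of distributions. Transitivity gives
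$$\sigma_F=\Psi(P*\eta_0,\cdot),\qquad P=\Psi(P*\eta_0,P(F)).$$
Thus $\sigma_F$ is differentiable at $P(F)$ whenever $P\notin\Psi(E)$. There are only countably many lists $F$, so the claim follows.

For smooth $P$, let $T_P(F)\subseteq H$ be the range of the derivative of $\sigma_F$ at $P(F)$. Since $\sigma_F(q)(F)=q$, this derivative is injective, giving (T1). If $V(F)\subseteq V(F')$, consistency gives
$$\sigma_F(q)=\sigma_{F'}\big(\sigma_F(q)(F')\big),$$
and the chain rule gives (T2).

Now take $F$, $u\in T_P(F)$ and $y$ as in (T3). For small $t>0$, the report $(F,P(F)+t\,u(F))$ produces $P+tu+o(t)$, and it is also satisfied by $P+ty$. Dividing both distances from $P$ by $t$ and letting $t\to0$ yields
$$\operatorname{osc}(u/P)\le\rho\operatorname{osc}(y/P).\tag{1}$$

Choose smooth $P_n\to U$. By (T2), $T_{P_n}(F)$ depends only on $V(F)$, and there are finitely many such spaces. Along a subsequence, each $T_{P_n}(F)$ therefore converges to a subspace $T(F)$. Dimensions and inclusions pass to the limit. For (T3), choose $u_n\in T_{P_n}(F)$ tending to $u$, and apply (1) to $u_n$ and $y+u_n-u$. $\square$

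For a single event $A$, the space $T(A)$ is zero if $A\in\{\emptyset,\Omega\}$ and is a line otherwise. Given events $Y_p$ and vectors $v_p$, write $Y_J=\bigcup_{p\in J}Y_p$ and $v_J=\sum_{p\in J}v_p$.

A *reference* consists of $r\ge6$ disjoint events $Y_p$ and linearly independent vectors $v_p$, such that $v_J\in T(Y_J)$ for all $J\subseteq\{1,\dots,r\}$. An event $A$ disjoint from all the $Y_p$ *has value* $m$ if
$$m+v_J\in T(A\cup Y_J)\quad\text{for all }J.$$
The empty event has value $0$. Any six or more members of a reference form a reference, and values are retained.

**Lemma A.2** *Fix a reference. An event has at most one value. Let $A,A'$ be disjoint from each other and from the reference, and suppose that $A'$ has value $m'$. Then $A$ has value $m$ if and only if $A\cup A'$ has value $m+m'$.*

*Proof.* Suppose $m_1,m_2$ are values of $A$. Both lie in $T(A)$. Choose $v_p\notin T(A)$. The nonzero vectors $m_1+v_p$ and $m_2+v_p$ lie on one line, say $m_1+v_p=\lambda(m_2+v_p)$. Then $(1-\lambda)v_p\in T(A)$, so $\lambda=1$ and $m_1=m_2$.

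The rest follows from this observation.

> $(\star)$ Suppose an event $G$ and a vector $z$ have decompositions $\mathbf 1_G=\mathbf 1_{B_p}\pm\mathbf 1_{B'_p}$ and $z=b_p\pm b'_p$, indexed by $p$ and with matching signs, where $b_p\in T(B_p)$ and $b'_p\in T(B'_p)$. If the $b'_p$ span at least three dimensions, then $z\in T(G)$.

To prove it, assume $z\ne0$ and choose $p,p'$ such that $z,b'_p,b'_{p'}$ are independent. Then $b_p,b'_p$ are independent, so (T1) and (T2) give $T(B_p,B'_p)=\operatorname{span}(z,b'_p)$. By (T1), the functions $\mathbf 1,\mathbf 1_{B_p},\mathbf 1_{B'_p}$ are independent. Thus $\mathbf 1_G$ is not constant, and $T(G)$ is a line in $\operatorname{span}(z,b'_p)$. The same holds for $p'$. The two planes meet in $\operatorname{span}(z)$, proving $(\star)$.

Suppose that $A$ has value $m$. Put $G_J=A\cup A'\cup Y_J$ and $z_J=m+m'+v_J$. We show that $z_J\in T(G_J)$.

- If $|J|\ge4$, write $G_J$ as the disjoint union of $A\cup Y_{J\setminus\{p\}}$ and $A'\cup Y_p$, for $p\in J$. The vectors $m'+v_p$ span at least three dimensions, so $(\star)$ applies.
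- If $|J|\le3$, use downward induction on $|J|$. Apply $(\star)$ to $G_J=G_{J\cup\{p\}}\setminus Y_p$, for the at least three indices $p\notin J$.

Conversely, suppose that $A\cup A'$ has value $m+m'$. Now put $G_J=A\cup Y_J$ and $z_J=m+v_J$.

- If $r-|J|\ge4$, apply $(\star)$ to $G_J=(A\cup A'\cup Y_{J\cup\{p\}})\setminus(A'\cup Y_p)$, for $p\notin J$.
- Otherwise $|J|\ge3$. Use upward induction, applying $(\star)$ to $G_J=G_{J\setminus\{p\}}\cup Y_p$, for $p\in J$. $\square$

**Lemma A.3** *If $c_0$ is small enough and $\rho\le c_0\sqrt N$, there is a nonzero matrix $M$, with columns $m_w\in H$ for $w\in\Omega$, such that $MV(F)\subseteq T(F)$ for every $F$.*

*Proof.* **Step 1: single events.** Let $A\ne\emptyset,\Omega$. Assign the truth vector $x$ to the worlds in $A$, and $x'$ to the others. This defines a list $F$ of format $\mathcal X$ with $V(F)=V(A)$. Apply (T3) to $u\in T(A)$, taking $y$ constant on $A$ and on its complement. We get
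$$\operatorname{osc}u\le\rho\,\frac{N|u(A)|}{|A|(N-|A|)}.$$
Hence $T(A)$ is spanned by a vector $u^A$ with $u^A(A)=|A|(N-|A|)/N$ and $\operatorname{osc}u^A\le\rho$. Set $u^\emptyset=u^\Omega=0$.

**Step 2: random partitions.** A *frame* on a partition $Y_1,\dots,Y_s$, $s\ge3$, is a list of vectors $v_p$ such that $\sum_pv_p=0$, any $s-1$ of them are independent, and $v_J\in T(Y_J)$ for all $J$. Each $v_p$ spans $T(Y_p)$, and the vectors satisfy only one linear relation up to scaling. A frame is therefore determined by its partition up to a common scalar. Merging cells into at least three groups, and adding their vectors, gives another frame.

Colour the worlds independently and uniformly with $s=26$ colours, giving classes $Y_p$. We claim that this partition carries a frame with probability greater than $1/2$. Define
$$\Gamma_{pq}=\frac{u^{Y_p}(Y_q)}N,\qquad\Gamma^0_{pq}=\frac{\delta_{pq}}s-\frac1{s^2}.$$
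Since $\Gamma_{pp}=\frac{|Y_p|}N\big(1-\frac{|Y_p|}N\big)$, we have $\mathbb E|\Gamma_{pp}-\Gamma^0_{pp}|\le1/\sqrt N$. For $q\ne p$, conditionally on $Y_p$, the entry $\Gamma_{pq}$ has mean $-\Gamma_{pp}/(s-1)$ and variance at most $\rho^2/N$. Thus $\mathbb E|\Gamma_{pq}-\Gamma^0_{pq}|\le2\rho/\sqrt N\le2c_0$ for all $p,q$.

Every principal submatrix of $\Gamma^0$ of order $s-1$ is invertible, since its eigenvalues are $1/s$ and $1/s^2$. For small enough $c_0$, Markov's inequality shows that $\Gamma$ has the same property with probability greater than $1/2$. In that case, any $s-1$ of the vectors $u^{Y_p}$ are independent.

All $s$ vectors lie in $T(Y_1,\dots,Y_s)$, which has dimension $s-1$. They therefore have nonzero multiples $v_p$ with sum zero. For nonempty proper $J$, (T1) and (T2) give $T((Y_p)_{p\in J})=\operatorname{span}\{v_p:p\in J\}$, and likewise for the complement of $J$. Both spaces contain the line $T(Y_J)$, and their intersection is $\operatorname{span}(v_J)$. This proves the claim.

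**Step 3: individual worlds.** A random 26-colouring amounts to a random 13-colouring and an independent uniformly random event $A$. We can therefore fix a partition $Z_1,\dots,Z_{13}$ such that, for more than half of all $A$, the cells $Z_p\cap A$ and $Z_p\setminus A$ carry a frame. Fix a frame $z_1,\dots,z_{13}$ on the $Z_p$. Each of the finer frames can be scaled so that merging gives this one.

Fix $p$, and use the other twelve cells as a reference. The finer frames show that more than half of the subsets of $Z_p$ have values. For each $w\in Z_p$, there is consequently a subset $B\not\ni w$ such that both $B$ and $B\cup\{w\}$ have values. By Lemma A.2, $\{w\}$ has a value $m_w$. The event $Z_p$ has value $z_p$, so the same lemma gives $\sum_{w\in Z_p}m_w=z_p$. Doing this for every $p$, we obtain vectors $m_w\in H$ that span at least twelve dimensions. Let $M$ have these columns.

An event $A$ with at most seven worlds misses at least six of the $Z_p$. Use these cells as a reference. Each $\{w\}\subseteq A$ still has value $m_w$, so Lemma A.2 gives
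$$M\mathbf 1_A\in T(A).\tag{2}$$

Now choose six worlds with independent columns. Since (2) holds for events of size at most seven, these six singletons form a reference, relative to which every other singleton $\{w\}$ has value $m_w$. Lemma A.2 then extends (2) to all events. In particular, $M\mathbf 1=0$. The lemma follows from (T2). $\square$

We now construct the hard report. Let $g$ be the affine function with $g(s_l)=1$ if $\alpha_l>\alpha'_l$, and $g(s_l)=-1$ otherwise. Both signs occur, and
$$g(x)-g(x')=2K,\qquad|g(x)|,\,|g(x')|\le2\sqrt N.$$
Choose a uniformly random ordered pair of distinct worlds $i,j$, and independent uniform signs $\varepsilon_w\in\{\pm1\}$ for all $w\in\Omega$. Define
$$\xi_i=g(x),\qquad\xi_j=g(x'),\qquad\xi_w=\varepsilon_w\ \ (w\ne i,j),\qquad u=M\xi .$$
Call the outcome *balanced* if $|\sum_w\varepsilon_w|\le N^{3/4}$. All constants in $O(\cdot)$ below are absolute.

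**Lemma A.4** *For every balanced outcome,*
$$\frac{\operatorname{osc}u}\rho\le\frac2N|\langle\varepsilon,u\rangle|+O\Big(\frac{\operatorname{osc}u}{\sqrt N}\Big).$$

*Proof.* Let $A^\pm=\{w\ne i,j:\varepsilon_w=\pm1\}$, and let $\mu^\pm$ be the average of $u$ on $A^\pm$. Both sets have at least $N/3$ elements.

Order $A^+$ so that every partial sum of the numbers $u_w-\mu^+$ has absolute value at most $\operatorname{osc}u$. This is possible because the total is zero: we can always take a nonpositive term when the current sum is nonnegative, and a nonnegative term otherwise. Order $A^-$ in the same way.

Put $\lambda_l=1+|\alpha_l|+|\alpha'_l|$, so that $\sum_l\lambda_l\le7\sqrt N$. Cut $A^\pm$ into consecutive blocks $B_l$, indexed by the $l$ with $g(s_l)=\pm1$, such that $|B_l|\ge\lambda_l\sqrt N/42$. There is room, since the required sizes, rounded up, total at most $N/6+k+1\le N/3$. For $B_l\subseteq A^\pm$, the ordering gives
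$$\big|u(B_l)-\mu^\pm|B_l|\big|\le2\operatorname{osc}u.\tag{3}$$

Assign the truth vector $s_l$ to the worlds in $B_l$, the vector $x$ to $i$, and $x'$ to $j$. This defines a list $F$ of format $\mathcal X$. The function $\xi$ is $g$ applied to the truth vector, so $\xi\in V(F)$ and $u\in T(F)$.

Define a competing direction $y$ by
$$y_i=y_j=0,\qquad y_w=\frac{u(B_l)+\alpha_lu_i+\alpha'_lu_j}{|B_l|}\quad(w\in B_l).$$
The defining identities of barycentric coordinates give $y\in H$ and $y(F)=u(F)$. By (3), for $w\in B_l\subseteq A^\pm$,
$$|y_w-\mu^\pm|\le\frac{2\lambda_l\operatorname{osc}u}{|B_l|}\le\frac{84\operatorname{osc}u}{\sqrt N}.$$
As $y$ sums to zero, its two zero entries do not increase its oscillation. Hence (T3) gives
$$\frac{\operatorname{osc}u}\rho\le|\mu^+-\mu^-|+\frac{168\operatorname{osc}u}{\sqrt N}.$$

Finally, $u\in H$ implies $|u(A^\pm)\mp\frac12\langle\varepsilon,u\rangle|\le2\operatorname{osc}u$. Balance implies
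$$\frac1{|A^+|}+\frac1{|A^-|}=\frac{4(N-2)}{(N-2)^2-(|A^+|-|A^-|)^2}=\frac4N\big(1+O(N^{-1/2})\big).$$
Since $|\langle\varepsilon,u\rangle|\le N\operatorname{osc}u$, we obtain $\mu^+-\mu^-=\frac2N\langle\varepsilon,u\rangle+O(\operatorname{osc}u/\sqrt N)$. $\square$

It remains to take expectations. Let $\omega=\mathbb E\operatorname{osc}u$ and $\tau=|\operatorname{tr}M|$. Let $\Phi>0$ be the Frobenius norm of $M$. We need four estimates.

**(a) $\omega\ge2K\tau/N$.** Conditionally on $i,j$, the mean of $u_i-u_j$ is
$$g(x)(M_{ii}-M_{ji})-g(x')(M_{jj}-M_{ij}).$$
The entries of $M$ sum to zero, so each bracket has mean $\operatorname{tr}M/(N-1)$. Thus $\omega\ge|\mathbb E(u_i-u_j)|=2K\tau/(N-1)$.

**(b) $\omega\ge\Phi/(2\sqrt N)$.** Choose a row $a$ of $M$ with $\|a\|_2\ge\Phi/\sqrt N$. Then $\operatorname{osc}u\ge|\langle a,\xi\rangle|$. Given $i,j$, the variable $\langle a,\xi\rangle$ is a constant plus the symmetric variable $X=\sum_{w\ne i,j}a_w\varepsilon_w$. Adding a constant cannot lower the mean absolute value of a symmetric variable. By Khintchine's inequality, $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$. Therefore
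$$\omega\ge\frac1{\sqrt3}\,\mathbb E\Big(\sum_{w\ne i,j}a_w^2\Big)^{1/2}\ge\frac{\mathbb E\sum_{w\ne i,j}a_w^2}{\sqrt3\,\|a\|_2}=\frac{1-2/N}{\sqrt3}\|a\|_2\ge\frac\Phi{2\sqrt N}.$$

**(c) $\mathbb E|\langle\varepsilon,u\rangle|\le\tau+8\Phi$.** Write
$$u=M\varepsilon+(\xi_i-\varepsilon_i)m_i+(\xi_j-\varepsilon_j)m_j.$$
The variable $\langle\varepsilon,M\varepsilon\rangle$ has mean $\operatorname{tr}M$ and variance $\sum_{w<w'}(M_{ww'}+M_{w'w})^2\le2\Phi^2$. Also, $|\xi_i-\varepsilon_i|\le3\sqrt N$ and $\mathbb E|\langle\varepsilon,m_i\rangle|\le\Phi/\sqrt N$. The same bounds hold for $j$.

**(d) Unbalanced outcomes contribute $O(\omega/\sqrt N)$ to $\omega$.** By Hoeffding's inequality, they have probability at most $2e^{-\sqrt N/2}$. By (b), every outcome satisfies
$$\operatorname{osc}u\le2\Phi\|\xi\|_2\le6\Phi\sqrt N\le12N\omega.$$

Lemma A.4 and these estimates give
$$\frac\omega\rho\le\frac{2\tau+16\Phi}N+O\Big(\frac\omega{\sqrt N}\Big)\le\frac\omega K+O\Big(\frac\omega{\sqrt N}\Big).$$
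Dividing by $\omega>0$ proves the inequality of the theorem.

For the last assertion, a vertex $x$ of the cube cannot lie in the interior of $S$. Hence some coordinate $\alpha^S_l(x)$ is nonpositive, and for this $l$,
$$\tfrac12\big(\|\alpha^S(x)\|_1+1\big)=\tfrac12\|\alpha^S(x)-\alpha^S(s_l)\|_1\le\kappa(\mathcal X).\tag{4}$$
When $N\ge\max(k,\kappa(\mathcal X))^2$, the hypotheses therefore hold for a triple $S,x,x'$ attaining the spread. $\square$

### Proof of Theorem 3.1

We first recall why both rules of Section 3 are admissible. Each minimizes $\sum_w(\varphi(Q_w)-\varphi'(P_w)Q_w)$, where $\varphi'(t)=\ln t$ or $\varphi'(t)=-1/t$. We have $\varphi''>0$, and $\varphi'(t)\to-\infty$ as $t\to0$. The minimizer $R$ is therefore unique and positive. Among the distributions satisfying the report, it is characterized by
$$\varphi'(R)-\varphi'(P)\in V(F).\tag{5}$$
Adding two instances of (5) proves transitivity, and the implicit function theorem gives smoothness.

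Now let $R$ be the output of the KL rule, and let $Q$ satisfy the same report. Put $f=\ln(R/P)\in V(F)$ and $g=\ln(Q/P)$. There are weights $d_w>0$ with $R_w-Q_w=d_w(f_w-g_w)$, because the two differences have the same sign. For every $h\in V(F)$,
$$\sum_wd_w(f_w-g_w)h_w=\langle R-Q,h\rangle=0.$$
So $f$ is the weighted least-squares fit to $g$ in $V(F)$.

Let the columns of a matrix $A$ form a basis of $V(F)$. Cramer's rule and the Cauchy–Binet formula give the identity [2]
$$f=\sum_B\pi_Bf^B,\qquad\pi_B\propto\det(A_B)^2\prod_{w\in B}d_w,\qquad\sum_B\pi_B=1.$$
Here $B$ ranges over the sets of worlds whose rows form an invertible square matrix $A_B$, and $f^B$ is the unique element of $V(F)$ that equals $g$ on $B$.

The truth vectors of the worlds in $B$ are affinely independent, so they extend to a simplex of $\mathcal X$. Consider the affine function that takes the values of $g$ at these truth vectors and the value $\min g$ at the added vertices. It induces $f^B$ on $\Omega$, and its values on the simplex lie in $[\min g,\max g]$. Hence $\operatorname{osc}f^B\le\kappa(\mathcal X)\operatorname{osc}g$. By convexity,
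$$D(P,R)=\operatorname{osc}f\le\kappa(\mathcal X)\,D(P,Q).\qquad\square$$

### Proof of Theorem 3.2

Let $R=P*\eta$. Define $g$ and $z$ by $Q=Pe^g$ and $R=Pe^{g/2+z}$. Then $\operatorname{osc}g=d$. Since $P$ and $Q$ both sum to one, $|g_w|\le d$.

By (5), $\langle R-Q,\,1/P-1/R\rangle=0$. Expanding gives $\sum_we^{g_w/2}\cosh z_w=\sum_we^{g_w/2}\cosh(g_w/2)$, or equivalently
$$\sum_we^{g_w/2}\sinh^2(z_w/2)=\sum_we^{g_w/2}\sinh^2(g_w/4).$$
Keeping just one term on the left, we find
$$\sinh(|z_w|/2)\le\sqrt N\,e^{d/4}\sinh(d/4)\le\sqrt N\sinh(d/2).$$
For $a\ge1$ and $t\ge0$, the number $a\sinh t$ is at most both $\sinh(at)$ and $\sinh(t+\ln a)$. Therefore $|z_w|\le\min(\sqrt N\,d,\ d+\ln N)$. The theorem follows from $D(P,R)=\operatorname{osc}(g/2+z)$. $\square$

### Proof of Theorem 4.1

Identify the points of the format with the cells $(i,j)$ of an $n\times n$ table, and hence with the edges of the complete bipartite graph on its rows and columns. The affine functions are those of the form $a_i+b_j$, and the simplices are the spanning trees.

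Suppose $a_i+b_j\in[0,1]$ on a spanning tree. Two rows adjacent in the tree to the same column have values of $a$ differing by at most $1$. The tree path between any two rows passes through at most $n-1$ columns. Thus $\operatorname{osc}a\le n-1$, and likewise $\operatorname{osc}b\le n-1$. The spread is therefore at most $2n-2$.

The function $i-j$ has oscillation $2n-2$. It takes only the values $0$ and $1$ on the spanning tree formed by the cells $(i,i)$ and $(i+1,i)$. Corollary 3.1 completes the proof. $\square$

### Proof of Theorem 4.2

Let $\chi_k$ be the largest absolute value of an entry of the inverse of an invertible $k\times k$ zero-one matrix. Alon and Vũ [1] proved that $\chi_k=k^{(1/2+o(1))k}$.

By reflecting coordinates of the cube, we may assume that a simplex has $s_0=0$. Let $A$ have columns $s_1,\dots,s_k$. The barycentric coordinates of $x$ with indices $1,\dots,k$ are then $A^{-1}x$. Comparing a unit vector with $0$ gives $\kappa_k\ge\chi_k$. Summing the absolute entries of $A^{-1}$ gives $\kappa_k\le k^2\chi_k$. The function $\sum_ix_i$, with the simplex formed by $0$ and the unit vectors, also shows that $\kappa_k\ge k$. The limit and part 1 now follow from Corollary 3.1.

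The upper bound in part 2 is Theorem 3.2. For the lower bound, we need a configuration of small dimension whose coordinates have total size comparable to $\sqrt N$.

Define the *weight* of a pair $(S,x)$, consisting of a simplex and a vertex of a cube, to be the sum of the positive barycentric coordinates of $x$. It equals $(\|\alpha^S(x)\|_1+1)/2$. Let $W_j$ be the largest weight in dimension $j$. By (4) and the triangle inequality, $W_j\le\kappa_j\le2W_j$. Hence
$$\ln W_j=\big(\tfrac12+o(1)\big)j\ln j.\tag{6}$$

**Lemma A.5** *Given pairs of weights $W,W'$ in dimensions $j,j'$, there is a pair in dimension $j+j'$ whose weight lies in $[WW',2WW']$.*

*Proof.* Let the pairs be $(S,x)$ and $(S',x')$, with coordinates $\alpha,\alpha'$. Index the vertices so that $\alpha_0\le0$ and $\alpha'_0\le0$. Consider the following points and coefficients.

| Point | Coefficient |
|---|---|
| $(s_l,x')$, for $l\ge1$ with $\alpha_l>0$ | $\alpha_l$ |
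| $(s_l,s'_0)$, for $l\ge1$ with $\alpha_l\le0$ | $\alpha_l$ |
| $(s_0,s'_m)$, for $m\ge1$ | $-W\alpha'_m$ |
| $(s_0,s'_0)$ | $\alpha_0+W(1-\alpha'_0)$ |

The points form a simplex. Indeed, in an affine dependence, the first component forces the coefficients in the first two rows to vanish, and the second component then forces the rest to vanish.

The listed coefficients sum to $1$ and represent the vertex $(x,s'_0)$. The last one is positive because $|\alpha_0|\le W-1$. The positive coefficients therefore sum to
$$W+W(W'-1-|\alpha'_0|)+\big(W+W|\alpha'_0|-|\alpha_0|\big)=WW'+W-|\alpha_0|,$$
which lies in $[WW',2WW']$. $\square$

Start with a pair of weight $1$ in dimension $1$. If the current weight is $W\le\sqrt N$, call $r=\ln(\sqrt N/W)$ its *deficit*. While $r$ exceeds a large absolute constant $r_0$, let $j(r)$ be the largest $j$ with $\ln(2W_j)\le r$. Use Lemma A.5 to combine the current pair with one of weight $W_{j(r)}$. The weight remains at most $\sqrt N$.

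By (6), as $r\to\infty$ we have $j(r)=(2+o(1))r/\ln r$ and $\ln W_{j(r)}=(1-o(1))r$. The new deficit is thus $o(r)$. For large enough $r_0$, each step at least halves the deficit and adds at most $3r/\ln r$ dimensions. These bounds on the added dimensions decrease geometrically from step to step.

The first step, with $r=\frac12\ln N$, adds $(1+o(1))\ln N/\ln\ln N$ dimensions. It leaves a deficit of $o(\ln N)$, so all later steps together add $o(\ln N/\ln\ln N)$. We obtain a pair $(S,x)$ of dimension $j=(1+o(1))\ln N/\ln\ln N$ and weight $W\in[e^{-r_0}\sqrt N,\sqrt N]$.

Take $x'=s_l$, where $\alpha^S_l(x)\le0$. By (4), Theorem 2.1 applies with $K=W$. It gives
$$\rho_N(j)\ge\frac{\sqrt N}{e^{r_0}+C}.$$
By consistency, repeating an event in a report does not change the outcome of an admissible rule. Hence $\rho_N(k)\ge\rho_N(j)$ for every $k\ge j$, which proves part 2. $\square$
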